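# THE REACH OF STANDARD ROPE IN POSITION-ONLY RETRIEVAL: ARBITRARY BASES, MAHLER MEASURE, AND LEHMER'S PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharp norm bounds for reliable rotary retrieval are known for specially designed frequency tables. We prove bounds for the standard table, whose $k$ frequencies are $b^{-j/k}$. The setting is supplied-address, position-only soft attention in exact arithmetic.

For **every** real base $2\le b\le L$, any $k\ge C\log L\,(\log\log L)^3$ blocks retrieve over length $L$, at fixed reliability, with query–key amplitude $O(\log L\,(\log\log L)^5)$. Equal block weights suffice. Every spectrum, in any dimension, needs amplitude $\Omega(\log L)$.

The length at which retrieval becomes expensive is arithmetic. For a fixed algebraic frequency ratio $x=b^{1/k}\in(1,2]$ and $k\to\infty$, the amplitude jumps from nearly linear in $k$ to exponential in $k$ at length $M(x)^{(1+o(1))k}$, where $M$ is the Mahler measure. This threshold matches the base exactly when $x$ is a Pisot or Salem number. For all real $2\le b\le2^k$ and large $k$, we give two-sided bounds in terms of algebraic numbers near the ratio. Finally, polynomial amplitude reaches length $e^{ck}$ uniformly over these bases **if and only if** Lehmer's conjecture holds for real algebraic numbers. The constants are large, and the results are asymptotic.

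## 1 INTRODUCTION

RoPE rotates queries and keys with frequencies that form a geometric progression (Su et al., 2021). Anonymous (2026) asks what query–key norm a rotary head needs to put almost all of its attention on one requested position. That paper finds the optimal cost when the frequencies may be designed, and the cost of reusing one design. For the standard frequencies it gives numerical certificates at particular sizes, but no growth law. This leaves the question closest to practice: *how far can standard RoPE address, and at what norm?*

A common answer is that the base sets the limit, because the slowest block wraps around near position $2\pi b$ (Liu, 2026). The blocks act jointly, however, and a competitor is dangerous only when nearly all of them return together. Whether this happens is a question about the powers of one real number, and it must be answered uniformly in the number of powers.

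**Every base is nearly optimal.** Take any base $2\le b\le L$ and fix the reliability. Standard RoPE then attains the least possible amplitude order, $\log L$, with the logarithmic dimension of a designed spectrum, both up to powers of $\log\log L$ (Theorem 1). There are no exceptional bases and no Diophantine assumptions. Only the temperature is tuned. In particular, a fixed base supports length $\exp(ck/\log^3k)$ at amplitude $O(k\log^2k)$.

**The threshold is a Mahler measure.** For a fixed algebraic ratio $x\in(1,2]$, retrieval is cheap below length $M(x)^{(1-\varepsilon)k}$ and exponentially expensive above $M(x)^{(1+\varepsilon)k}$, once $k$ is large (Theorem 3). The ratios $7/6$ and $1.17628\ldots$ (Lehmer's number) differ by less than one percent. Their thresholds are $b^{12.62\ldots+o(1)}$ and $b^{1+o(1)}$. Theorem 4 gives a coarser two-sided law for every real base $2\le b\le2^k$.

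**The remaining gap is Lehmer's problem.** One would like to replace $\exp(ck/\log^3k)$ by $\exp(ck)$ for all these bases. At polynomial amplitude, this is equivalent to Lehmer's conjecture for real algebraic numbers (Theorem 5).

The upper bounds all follow from one dichotomy (Proposition 2). In its range of lengths, either the total leakage is small, or an integer polynomial of small degree and small Mahler measure nearly vanishes at $1/x$.

## 2 THE RETRIEVAL TASK AND THE STANDARD SPECTRUM

**The channel.** We use the model of Anonymous (2026). The target is moved to position zero. A head with $k$ blocks and angular frequencies $\omega_j$ gives displacement $t$ the score
$$s(t)=\sum_{j=0}^{k-1}\big[a_j\cos(\omega_jt)+a_j'\sin(\omega_jt)\big].$$
Its *amplitude* is $A=\sum_j(a_j^2+a_j'^2)^{1/2}$. This is a lower bound on the scaled query–key norm. For $h\ge\log3$, the score is *$h$-reliable* on a competitor set $\mathcal C$ if
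$$Z_{\mathcal C}(s)=\sum_{t\in\mathcal C}e^{s(t)-s(0)}\le e^{-h}.$$

The interior task is $S_L=\{\pm1,\dots,\pm L\}$, and the boundary task is $E_L=\{-L,\dots,-1\}$. Reliability on $S_L$ covers every address among $L+1$ keys. We prove upper bounds on $S_L$ and lower bounds on $E_L$, so each holds for both tasks. Since $|s|\le A$, reliability on $E_L$ forces
$$A\ge\tfrac12(h+\log L)\tag{1}$$
for every spectrum and dimension.

**The spectrum.** Standard RoPE with base $b$ has
$$\omega_j=y^j,\qquad y=1/x=b^{-1/k}.$$
All our upper bounds use the *flat score*
$$s_A(t)=\frac Ak\sum_{j=0}^{k-1}\cos(\omega_jt).$$
One uniform key and a target-aligned query realize it with scaled query–key norm exactly $A$. Its leakage is nonincreasing in $A$. Our lower bounds allow arbitrary signed coefficients.

**Mahler measure.** For $F(z)=f\prod_i(z-\alpha_i)$, let $M(F)=|f|\prod_i\max\{1,|\alpha_i|\}$. For an algebraic number $\alpha$, $M(\alpha)$ is the measure of its minimal polynomial over $\mathbb Z$. Thus $M(p/q)=\max\{|p|,|q|\}$ for a reduced fraction, and $M(\alpha)=M(1/\alpha)$. Lehmer's conjecture states that the values $M(\alpha)>1$ are bounded away from one (Lehmer, 1933).

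## 3 THE COST OF AN ARBITRARY BASE

**Theorem 1 (Every base is nearly optimal).** *There are absolute constants $C_1,C_2$ with the following property. Let $b\ge2$ be real, let $L\ge16$ and $h\ge\log3$, and put*
$$K=\big\lceil\log_2b+C_1\log L\,(\log\log L)^3\big\rceil .$$
*For every $k\ge K$, the flat score of standard RoPE with amplitude*
$$A=C_2K(h+\log^2K)$$
*is $h$-reliable on $S_L$. If Lehmer's conjecture holds, the factor $(\log\log L)^3$ can be deleted, with different constants.*

For $b\le L$ and fixed $h$, this is within $O((\log\log L)^5)$ of the universal bound (1). Some dependence on $\log b$ is necessary for flat scores. When $b\le 2^k$, the gap at $t=1$ is at most $A/(2k(1-y))\le A/\log b$.

### 3.1 Small leakage or a polynomial witness

Call the frequencies $\omega_j=\omega y^j$, $0\le j<k$, *admissible* if
$$\tfrac12\le\omega\le1,\qquad \tfrac12\le y\le1-\tfrac1{4k}.$$
Standard RoPE is admissible whenever $2\le b\le2^k$.

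**Proposition 2 (Dichotomy).** *There is an absolute constant $C_0$ with the following property. Take admissible frequencies, integers $L\ge1$ and $1\le m\le k/4$, and a real $B\ge3$. Suppose that*
$$X:=2^{15}B^2\sqrt k\,L\le B^m.$$
*Then at least one of the following holds.*

1. *For every $h\ge\log3$, the flat score with $A=C_0B^4k(h+\log^2k)$ is $h$-reliable on $S_L$.*
2. *There is an irreducible $F\in\mathbb Z[z]$ with $1\le\deg F<m$ and $M(F)>1$ such that*
$$w(F):=M(F)^{k-2m}B^{\deg F}\le X,\qquad |F(y)|\le1/w(F).\tag{2}$$

Dobrowolski's lower bound for $M(F)$ excludes the second alternative when $B=3$ and $\log L\le ck/\log^3k$. Splitting the blocks into residue classes then gives Theorem 1 (Appendix C).

### 3.2 Why a dense family of returns must be a recurrence

Suppose we knew only that every competitor stays a constant Euclidean distance from the target in phase space. A union bound would then give amplitude $O(k(h+\log L))$, which is at best quadratic in $\log L$. The bound of Anonymous (2026, Eq. 10) for its frozen algebraic spectrum has the same limitation. A nearly linear bound requires counting near returns at all distances.

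We encode near returns as short vectors of a lattice. By the reverse Minkowski theorem, their total Gaussian weight is small unless some sublattice has small covolume. By duality, such a sublattice is a space $U$ of polynomials that has small height and nearly vanishes at $y$.

Because the frequencies are geometric, multiplication by $z$ respects this structure. We compare $U$ with $U+zU$ and $U\cap zU$, and find that the least penalized log-covolume is concave in the number of blocks. When the penalty is tilted, the concavity is strict unless the minimizer consists of the multiples of one polynomial. A bounded monotone sequence cannot remain that concave for long, so such a polynomial must appear. Appendix B gives the full argument.

## 4 THE ARITHMETIC HORIZON

We now ask where cheap retrieval ends. For an algebraic ratio, the exponential rate is exact.

**Theorem 3 (Exact threshold).** *Fix an algebraic $x\in(1,2]$ of degree $d$, and fix $\varepsilon\in(0,1)$. For all sufficiently large $k$ and all $h\ge\log3$, standard RoPE with $b=x^k$ has the following properties.*

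*(a) If $L\le M(x)^{(1-\varepsilon)k}$, the flat score with $A=C_{x,\varepsilon}\,k(h+\log^2k)$ is $h$-reliable on $S_L$.*

*(b) If $L\ge M(x)^{(1+\varepsilon)k}$, every score that is $h$-reliable on $E_L$ has $A\ge h\,M(x)^{\varepsilon k/d}/(13k)$.*

The threshold is $b^{\gamma+o(1)}$, where $\gamma=\log M(x)/\log x\ge1$. We have $\gamma=1$ exactly when $x$ is an algebraic integer with no other conjugate outside the closed unit disc. These are the Pisot and Salem numbers. Every other algebraic ratio in $(1,2]$ reaches polynomially beyond its base.

A general ratio is controlled by the algebraic numbers near it. For $n>0$ and $B>1$, define
$$\mathcal H_y(n,B)=\min\Big\{M(\alpha)^nB^{\deg\alpha}\ :\ \alpha\in(0,1)\text{ algebraic},\ |y-\alpha|\le M(\alpha)^{-n}B^{-\deg\alpha}\Big\},$$
with $\min\emptyset=\infty$.

**Theorem 4 (Two-sided law for real bases).** *There is an absolute $k_0$ such that the following holds for $k\ge k_0$, real $2\le b\le2^k$, integer $1\le m\le k/8$, $B\ge k^4$, and $h\ge\log3$.*

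*(a) If $L\le B^{-4}\min\{B^m,\mathcal H_y(k-3m,B)\}$, the flat score with $A=B^7h$ is $h$-reliable on $S_L$.*

*(b) If $L\ge\min\{B^k,\mathcal H_y(k,B)\}$, every score that is $h$-reliable on $E_L$ has $A\ge B^{1/4}h/13$.*

Take $m$ to be a small fixed fraction of $k$. The terms $B^m$ and $B^k$ reflect the pigeonhole limit, which applies to every spectrum. Below that range, and up to polynomial changes in amplitude, a nearby algebraic number is the only obstruction.

**Theorem 5 (Equivalence with Lehmer's problem).** *The following statements are equivalent.*

*(a) There is $M_0>1$ such that $M(\alpha)\ge M_0$ for every real algebraic $\alpha\notin\{0,\pm1\}$.*

*(b) There are $c,C>0$ such that, for all large $k$ and every real $2\le b\le2^k$, standard RoPE admits a score with $A\le k^C$ and $Z_{S_L}\le1/3$ at $L=\lfloor e^{ck}\rfloor$.*

Statement (a) is open. It includes the conjecture that Salem numbers are bounded away from one.

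## 5 RELATED WORK AND SCOPE OF COMPARISON

**Designed spectra.** Anonymous (2026) introduces the task and the bound (1), and shows how a close return forces a large amplitude. It attains amplitude $\Theta(\log L+h)$ with a spectrum selected for the given length. Theorem 1 nearly matches this, at fixed $h$ and $2\le b\le L$, without selecting any frequency. Barbero et al. (2024) construct position-selective heads. Jerad et al. (2026) obtain bounded-length look-back at finite precision.

**Base and context length.** Men et al. (2024) derive a lower bound on the base from a preference for similar tokens. Wu et al. (2026) derive a length limit from a tradeoff between semantic and positional sensitivity. Those requirements involve content, and our results do not contradict them. Liu (2026) proposes $L<2\pi b$ as an aliasing limit. Theorem 1 shows that this condition is not necessary for position-only retrieval. Lee (2026) uses the degree of $b^{1/k}$ to bound testing rates for fixed architectures with integer bases.

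**Inherited tools.** The passage from a nearly integral geometric progression to a linear recurrence goes back to Pisot (1938). Davenport and Schmidt (1969) and Poëls and Roy (2022) study heights and dimensions of shifted spaces at fixed degree. Sprindžuk (1969) gives the optimal approximation exponent for almost every ratio, also at fixed degree.

The closest uniform result we know is due to Konyagin (1992). He uses Dobrowolski's bound to keep geometric progressions modulo a prime away from zero. That estimate treats one return at a time, and a union bound then gives the $(\log p)^{2+o(1)}$ mixing bound recorded by Breuillard and Varjú (2022). Breuillard and Varjú (2019) give a finite-field reformulation of Lehmer's conjecture. Our use of Dobrowolski's bound follows Konyagin. The new step is Lemma 8, which controls sublattices of every rank at once and so makes the theorem of Regev and Stephens-Davidowitz (2024) applicable.

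## 6 DISCUSSION AND LIMITATIONS

For position-only retrieval at fixed reliability and $2\le b\le L$, redesigning the frequencies can save at most a power of $\log\log L$ in amplitude, once the dimension condition of Theorem 1 holds. In the regime of Theorem 3, the length limit depends on the arithmetic of the ratio, and it is not monotone in the base.

These results concern one head with a supplied address. They do not describe content-dependent retrieval or what training finds. The constants are too large to give useful budgets at $k=64$. When $h$ grows, the term $Kh$ in Theorem 1 can exceed the designed optimum by a factor of order $K$.

Precision must also grow with length. An error of at most $1/(AL)$ in each frequency changes every gap by at most one, and so costs at most one unit of $h$. The limit on general frequency errors proved by Anonymous (2026, Theorem 3) still applies.

## AI USE STATEMENT

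This manuscript and its proofs were produced by an AI system. They have not been checked with a proof assistant. No claim relies on an experiment.

## A NOTATION AND CITED RESULTS

For a polynomial $P$, $\|P\|$ and $\|P\|_1$ are the $\ell^2$ and $\ell^1$ norms of its coefficients. The covolume of a lattice is taken in its real span. The zero lattice has covolume one.

**(F1) Mahler measure.** The measure $M$ is multiplicative, and $\|P\|_1\le2^{\deg P}M(P)$. Monic polynomials and nonzero integer polynomials have $M\ge1$. By Kronecker's theorem, a nonconstant irreducible integer polynomial with $M=1$ is, up to sign, $z$ or a cyclotomic polynomial.

**(F2) Dobrowolski (1979), in a weakened form.** There is $c_1>0$ such that every irreducible $F\in\mathbb Z[z]$ with $M(F)>1$ and $\deg F\le k$, where $k\ge3$, satisfies $\log M(F)\ge c_1/\log^3k$.

**(F3) Mahler (1964).** A complex polynomial $P$ of degree $d$ satisfies $|\operatorname{disc}P|\le d^dM(P)^{2d-2}$. If $P$ is squarefree with integer coefficients and $d\ge2$, its roots are at least $d^{-(d+2)/2}M(P)^{-(d-1)}$ apart.

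**(F4) Covolumes.** Let $\Lambda$ be a Euclidean lattice. The function $U\mapsto\log\operatorname{covol}(\Lambda\cap U)$ is submodular on subspaces spanned by lattice vectors (see Grayson, 1984). Only finitely many such subspaces have covolume below a given bound. For a primitive sublattice $\Gamma$,
$$\operatorname{covol}\Gamma=\operatorname{covol}(\Lambda^*\cap\Gamma^\perp)/\operatorname{covol}\Lambda^*.$$

**(F5) Reverse Minkowski (Regev and Stephens-Davidowitz, 2024).** Suppose every sublattice of a rank-$k$ lattice $\Lambda$ has covolume at least one. Then
$$\sum_{v\in\Lambda\setminus\{0\}}e^{-\pi\kappa^2\|v\|^2}\le\tfrac12,\qquad\kappa=10(\log k+2).$$

**(F6) Discrete Chebyshev polynomials (Szegő, 1975, §2.8).** The orthonormal polynomials $\varphi_0,\dots,\varphi_J$ for counting measure on $\{0,\dots,J\}$ satisfy
$$\varphi_i(0)^2=\frac{2i+1}{J+1}\prod_{l=1}^i\frac{J+1-l}{J+1+l}.$$

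## B COMPLETE PROOF OF THE DICHOTOMY

Assume the hypotheses of Proposition 2, and set
$$G_0=2^{14}B,\qquad G=G_0B,\qquad T=GL.$$
Let $\mathcal P_N$ be the space of rational polynomials of degree less than $N$. For a finite-dimensional subspace $U\subset\mathbb Q[z]$, define:

- $H(U)$, the covolume of $U\cap\mathbb Z[z]$ for the quadratic form $\|P\|^2$;
- $V(U)$, its covolume for the form $\|P\|^2+T^2P(y)^2$;
- $\nu(U)$, the supremum of $P(y)^2/\|P\|^2$ over the real span of $U$, with $\nu(0)=0$.

The determinant formula for a rank-one update gives
$$V(U)^2=H(U)^2\big(1+T^2\nu(U)\big).\tag{3}$$
Since $H(U)^2$ is a positive integer, $V\ge H\ge1$. Put $Y_N=\sum_{j<N}y^{2j}$. Then $V(\mathcal P_N)^2=1+T^2Y_N$ increases with $N$, and
$$V(\mathcal P_k)\le2T\sqrt k=X\le B^m.\tag{4}$$

The two alternatives correspond to whether the following condition holds:
$$G^{\,k-\dim U}\,V(U)\ge V(\mathcal P_k)\quad\text{for every subspace }U\subset\mathcal P_k.\tag{5}$$

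### B.1 Without a dense sublattice, leakage is small

**Lemma 6.** *If (5) holds, the flat score with $A=\frac k4G^2(\pi\kappa^2+h+3)$ is $h$-reliable on $S_L$.*

*Proof.* Let $v=(1,y,\dots,y^{k-1})$, and give $\mathbb Z^k$ the quadratic form
$$q(p)=\min_{\tau\in\mathbb R}\big(\|p-\tau v\|^2+\tau^2/T^2\big)=p^{\mathsf T}(I+T^2vv^{\mathsf T})^{-1}p.$$
This lattice is dual to $\mathcal P_k\cap\mathbb Z[z]$ with the form defining $V$. By (F4), a primitive sublattice of rank $r$ has covolume $V(U)/V(\mathcal P_k)$, where its annihilator $U$ has codimension $r$. So (5) says that every sublattice has covolume at least one for the form $G^2q$. The rank-one case and (F5) give
$$G^2q(p)\ge1\quad(p\ne0),\qquad\sum_{p\neq0}e^{-\pi\kappa^2G^2q(p)}\le\tfrac12.\tag{6}$$

For $t\in S_L$, put $\tau=\omega t/(2\pi)$. Let $p(t)\in\mathbb Z^k$ be a nearest integer vector to $\tau v$. Since $1-\cos2\pi u\ge8u^2$ for $|u|\le\frac12$,
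$$s_A(0)-s_A(t)\ge\frac{8A}k\|p(t)-\tau v\|^2.\tag{7}$$

Suppose $p=p(t)\ne0$. By (6), $\tau^2/T^2\le1/(4\pi^2G^2)\le q(p)/2$. Hence $\|p-\tau v\|^2\ge q(p)/2$, and the gap (7) is at least
$$(\pi\kappa^2+h+3)G^2q(p)\ge\pi\kappa^2G^2q(p)+h+3.$$
Suppose instead $p(t)=0$. Then $\|\tau v\|\ge|\tau|\ge1/(4\pi)$. As $G^2\ge8\pi^2$, the gap is at least $h+3$.

The first coordinate of $p(t)$ confines $t$ to an interval of length at most $4\pi$. Each $p$ therefore arises from at most 13 integers $t$. By (6),
$$Z_{S_L}\le13\big(1+\tfrac12\big)e^{-h-3}<e^{-h}.\qquad\square$$

### B.2 A dense sublattice yields a recurrence

For $U\subset\mathcal P_N$, define
$$U^+=U+zU\subset\mathcal P_{N+1},\qquad U^-=\{P\in U:zP\in U\}\subset\mathcal P_{N-1}.$$

**Lemma 7 (Shift inequality).** *We have $\dim U^++\dim U^-=2\dim U$ and*
$$V(U^+)V(U^-)\le V(U)^2.$$
*If $n=\dim U\ge1$, then $\dim U^+\ge n+1$. Equality forces $U=Q\mathcal P_n$ for some polynomial $Q$.*

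*Proof.* Since $zU^-=U\cap zU$, the dimension identity holds, and (F4) gives
$$V(U^+)V(zU^-)\le V(U)V(zU).\tag{8}$$
Multiplication by $z$ preserves $H$ and multiplies $\nu$ by $y^2$. By (3),
$$\frac{V(zU)^2}{V(U)^2}=\frac{1+y^2T^2\nu(U)}{1+T^2\nu(U)},$$
which decreases as $\nu(U)$ increases. Because $U^-\subset U$, we have $\nu(U^-)\le\nu(U)$. Hence $V(zU^-)/V(U^-)\ge V(zU)/V(U)$. Substituting into (8) proves the inequality.

An element of largest degree shows that $zU\not\subset U$, so $\dim U^+\ge n+1$. For the equality case, use induction on $n$. The case $n=1$ is immediate. If $n\ge2$, then $\dim U^-=n-1\ge1$. The space $(U^-)^+\subset U$ has dimension at least $n$, so it equals $U$. By induction $U^-=Q\mathcal P_{n-1}$, and thus $U=Q\mathcal P_n$. $\square$

**Lemma 8 (Descent to one polynomial).** *If (5) fails, there are integers $k-m\le N<k$ and $1\le D<m$, and a primitive $Q\in\mathbb Z[z]$ of degree at most $D$, such that*
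$$G_0^D\,V(Q\mathcal P_{N-D})<V(\mathcal P_N).\tag{9}$$

*Proof.* For $\sigma\ge\log G_0$, define
$$\psi(N,\sigma)=\min_{U\subset\mathcal P_N}\big[\log V(U)+\sigma(N-\dim U)\big]\ge0.$$

*Monotonicity.* The difference $\psi(N,\sigma)-\log V(\mathcal P_N)$ is clearly nondecreasing in $\sigma$. We claim that it is also nondecreasing in $N$. Let $U$ be a minimizer at some $N\ge2$.

- If $U\not\subset\mathcal P_{N-1}$, then $U+\mathcal P_{N-1}=\mathcal P_N$. The space $U'=U\cap\mathcal P_{N-1}$ has the same codimension in $\mathcal P_{N-1}$ as $U$ has in $\mathcal P_N$. By (F4), $V(U')/V(\mathcal P_{N-1})\le V(U)/V(\mathcal P_N)$.
- If $U\subset\mathcal P_{N-1}$, keep $U$. Its codimension falls by one, while $V(\mathcal P_N)/V(\mathcal P_{N-1})\le\sqrt2\le e^\sigma$.

This proves the claim.

*A tilted path.* For $0\le i\le m+1$, set
$$u=\frac{\log B}{m+1},\qquad N_i=k-m-1+i,\qquad\sigma_i=\log G_0+iu,\qquad\psi_i=\psi(N_i,\sigma_i).$$
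The failure of (5) says that $\psi_{m+1}<\log V(\mathcal P_k)$. By monotonicity and (4), the sequence $\psi_i$ is nondecreasing and
$$0\le\psi_i<\log V(\mathcal P_{N_i})\le m\log B.\tag{10}$$

For $1\le i\le m$, let $U_i$ be a minimizer for $\psi_i$, with codimension $D_i$. By (10), $1\le D_i<m$, so $U_i\neq0$. Write $\dim U_i^+=\dim U_i+1+r_i$, where $r_i\ge0$. Then $U_i^+$ has codimension $D_i-r_i$ in $\mathcal P_{N_i+1}$, and $U_i^-$ has codimension $D_i+r_i$ in $\mathcal P_{N_i-1}$. Lemma 7 gives
$$\psi_{i+1}+\psi_{i-1}\le2\log V(U_i)+(\sigma_i+u)(D_i-r_i)+(\sigma_i-u)(D_i+r_i)=2\psi_i-2ur_i.$$

Suppose $r_i\ge1$ for all $1\le i\le m$. The last increment $\psi_{m+1}-\psi_m$ is nonnegative, and each earlier increment exceeds the next by at least $2u$. Therefore
$$\psi_{m+1}-\psi_0\ge um(m+1)=m\log B,$$
which contradicts (10).

So some $r_i=0$. By Lemma 7, $U_i=Q\mathcal P_{N_i-D_i}$, and we may scale $Q$ to be primitive. Its degree is at most $D_i$ because $U_i\subset\mathcal P_{N_i}$. Now (9) follows from (10) and $\sigma_i\ge\log G_0$. $\square$

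### B.3 Roots of unity cannot explain the recurrence

Since $1-y$ may be of order $1/k$, a factor $(z-1)^\mu$ makes $Q(y)$ small. The next lemma shows that it also increases the covolume. Estimates of this type for multiple zeros at one are classical; see Borwein et al. (1999).

**Lemma 9.** *If $P\ne0$ has degree at most $J$ and is divisible by $(z-1)^\mu$, where $\mu\ge0$, then*
$$\|P\|^2\ge M(P)^2\exp\big(\mu^2/(J+1)\big).$$

*Proof.* Replace each factor $z-\alpha$ with $|\alpha|<1$ by $1-\bar\alpha z$. This preserves $|P|$ on the unit circle, and hence preserves $\|P\|$. The new coefficient vector $(f_0,\dots,f_J)$ has $|f_0|=M(P)$. Because of the zero at one, it is orthogonal to every polynomial of degree less than $\mu$ on $\{0,\dots,J\}$. Projecting the first coordinate vector onto this orthogonal complement gives
$$|f_0|^2\le\|P\|^2\Big(1-\sum_{i<\mu}\varphi_i(0)^2\Big)=\|P\|^2\prod_{i<\mu}\frac{J-i}{J+1+i}.$$
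The equality follows from (F6) by induction on $\mu$. Finally, $\log(a/a')\ge2(a-a')/(a+a')$ for $a\ge a'>0$. Hence
$$\sum_{i<\mu}\log\frac{J+1+i}{J-i}\ge\sum_{i<\mu}\frac{2i+1}{J+1}=\frac{\mu^2}{J+1}.\qquad\square$$

**Lemma 10.** *The polynomial $Q$ of Lemma 8 has an irreducible factor $F$ satisfying the second alternative of Proposition 2.*

*Proof.* Put $n=N-D$, so that $n\ge k-2m+1>k/2$. Let $U=Q\mathcal P_n$ and $M=M(Q)$. Write $Q=(z-1)^\mu R$ with $R(1)\neq0$. Set $\rho=k/(2(D+1))$. Then $\rho\ge2$, because $D+1\le m\le k/4$.

*Height.* By Gauss's lemma, $Q,zQ,\dots,z^{n-1}Q$ is a basis of $U\cap\mathbb Z[z]$. Its $i$-th Gram–Schmidt vector is $Q$ times a monic polynomial of degree $i$. That vector has degree at most $D+i$ and measure at least $M$. Lemma 9 gives
$$H(U)\ge M^n\exp\Big(\frac{\mu^2}2\sum_{i=0}^{n-1}\frac1{D+i+1}\Big)\ge M^n\rho^{\mu^2/2}.\tag{11}$$

*Evaluation.* Since $N\le2n$, we have $Y_N\le2Y_n$, so $V(\mathcal P_N)^2\le3T^2Y_n$. By (3) and (9),
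$$I:=H(U)\sqrt{\nu(U)/Y_n}<2G_0^{-D}.\tag{12}$$
Test $\nu(U)$ on $QW$, where $W(z)=\sum_{j<n}y^jz^j$. We have $W(y)=\|W\|^2=Y_n$, and therefore
$$I\ge H(U)\,|Q(y)|\,Y_n^{1/2}/\|QW\|.$$

If $\mu=0$, then $\|QW\|\le\|Q\|_1\|W\|\le2^DMY_n^{1/2}$. Thus $I\ge2^{-D}M^{n-1}|R(y)|$.

If $\mu\ge1$, then $\|(z-1)W\|_1=2$ gives $\|QW\|\le2\|Q/(z-1)\|_1\le2^DM$. Also $y^{2n}\le y^k\le e^{-1/4}$, so $Y_n\ge1/(16(1-y))$. Using (11) and $1-y\ge1/(4k)$, we obtain
$$I\ge2^{-D-2}M^{n-1}|R(y)|\;\rho^{\mu^2/2}(4k)^{-(\mu-1/2)}.$$
Let $\lambda=\log_2(4k/\rho)=3+\log_2(D+1)$. Since $\mu^2/2=(\mu-1)^2/2+(\mu-\frac12)$ and $\rho\ge2$,
$$\log_2\Big[\rho^{\mu^2/2}(4k)^{-(\mu-1/2)}\Big]\ge\frac{(\mu-1)^2}2-\Big(\mu-\frac12\Big)\lambda\ge-\frac{\lambda^2+\lambda}2\ge-10D.$$
The last inequality is an equality at $D=1$, and $(\lambda^2+\lambda)/2$ has derivative below 4 for $D\ge1$.

In both cases $I\ge2^{-11D-2}M^{n-1}|R(y)|$. Comparing with (12) gives
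$$|R(y)|\,M(R)^{n-1}B^D<2^{3-3D}\le1.$$

*Selecting a factor.* The last inequality shows that the primitive polynomial $R$ is nonconstant. By multiplicativity and $\deg R\le D$, some irreducible factor $F$ of $R$ satisfies
$$|F(y)|\,M(F)^{n-1}B^{\deg F}<1.\tag{13}$$
Since $n-1\ge k-2m$, this gives $|F(y)|\le1/w(F)$. By (11), (9) and (4),
$$w(F)\le M^nB^D\le G_0^DV(U)\le X.$$

It remains to show that $M(F)>1$. Otherwise, by (F1), $F$ is $\pm z$ or has all its roots on the unit circle. For $|\zeta|=1$ we have $|y-\zeta|^2\ge y|1-\zeta|^2$, and $F(1)$ is a nonzero integer. In either case $|F(y)|\ge2^{-\deg F}$. This contradicts (13), because $B\ge3$. $\square$

**Proof of Proposition 2.** If (5) holds, Lemma 6 gives the first alternative. If it fails, Lemmas 8 and 10 give the second. $\square$

## C PROOF OF THE EVERY-BASE THEOREM

**One progression.** Apply Proposition 2 with $B=3$ and $m=\lfloor k/4\rfloor$. Then $\log X=\log L+O(\log k)$. By (F2), the second alternative would imply
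$$\log X\ge\tfrac k2\log M(F)\ge c_1k/(2\log^3k).$$
So there are absolute $c,k_1>0$ such that, whenever
$$k\ge k_1,\qquad\log L\le ck/\log^3k,\tag{14}$$
the hypothesis $X\le3^m$ holds and the second alternative is impossible. Under (14), the flat score of every admissible progression is $h$-reliable at amplitude $81C_0k(h+\log^2k)$.

Choose $C_1$ so large that every block count at least $C_1\log L\,(\log\log L)^3$ satisfies (14). This is possible because $u/\log^3u$ increases for $u\ge e^3$, and the logarithm of that lower bound is at most $(4+\log C_1)\log\log L$.

**All larger dimensions.** Let $k\ge K$ and $g=\lfloor k/K\rfloor$. Split the indices $0,\dots,k-1$ into residue classes modulo $g$. Class $i$, for $0\le i<g$, has $k_i$ elements, where $K\le k_i\le2K$ and $gk_i\ge k/2$. Its frequencies are $y^i(y^g)^l$ for $0\le l<k_i$.

Each class is admissible. First, $1\ge y^i\ge y^g\ge b^{-1/K}\ge\frac12$. Second, $(y^g)^{k_i}\le b^{-1/2}<\frac34$, so Bernoulli's inequality gives $1-y^g\ge1/(4k_i)$.

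Each $k_i$ satisfies (14). So the flat score of every class is $h$-reliable at the common amplitude $C_2K(h+\log^2K)$, for a suitable absolute $C_2$. The flat score on all $k$ blocks is the convex combination of these scores with weights $k_i/k$. Leakage is convex in the score, which proves Theorem 1.

Under Lehmer's conjecture, (F2) holds without the factor $\log^3k$. So does (14), and the same proof gives the conditional statement. $\square$

## D ALGEBRAIC RETURNS AND THE HORIZON THEOREMS

### D.1 An algebraic number forces a return

**Lemma 11.** *Let $\omega_j=y^j$ with $0<y<1$, and let $B>k^2$. Suppose that one of the following holds.*

*(i) $L\ge B^{k/2}$.*

*(ii) Some algebraic $\alpha\in(0,1)$, of degree $d$ and measure $M$, satisfies $|y-\alpha|\le M^{-k}B^{-d}$ and $L\ge M^kB^{d/2}$.*

*Then every score that is $h$-reliable on $E_L$ has $A\ge h\sqrt B/(13k)$.*

*Proof.* Put $\delta=k/\sqrt B<1$. We find an integer $1\le t\le L$ such that every $ty^j/(2\pi)$ is within $2\delta$ of an integer. Then $h\le s(0)-s(-t)\le4\pi\delta A$, which gives the claim.

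*Packing.* Let $\Pi\subset\mathbb R^k$ be a rational subspace of dimension $r$, let $\Gamma=\Pi\cap\mathbb Z^k$, and let $\xi\in\Pi$. A ball of radius $\delta/2$ embeds in $\Pi/\Gamma$ and has volume at least $(\delta/\sqrt k)^r$. Place such balls at $0,\xi,2\xi,\dots$. Two must meet once their total volume exceeds $\operatorname{covol}\Gamma$. So $t\xi$ is within $\delta$ of $\Gamma$ for some integer
$$1\le t\le(\sqrt k/\delta)^r\operatorname{covol}\Gamma.\tag{15}$$
In case (i), take $\Pi=\mathbb R^k$ and $\xi=(y^j/2\pi)_{j<k}$. Case (ii) with $d\ge k$ reduces to case (i).

*The recurrence space.* Now assume (ii) with $d<k$. Let $F$ be the minimal polynomial of $\alpha$, with leading coefficient $f$ and roots $\alpha_1,\dots,\alpha_d$. Let $\Pi$ be the orthogonal complement of the coefficient vectors of $F,zF,\dots,z^{k-d-1}F$. Its complexification is spanned by the vectors $v_i=(\alpha_i^j)_{j<k}$.

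By (F4), $\operatorname{covol}\Gamma$ is at most the norm of the wedge product of these shifts of $F$. The maximal minors of a space are proportional, up to sign, to the complementary minors of its annihilator. The last $k-d$ coordinates of the shifts have determinant $f^{k-d}$. The first $d$ coordinates of the $v_i$ have the Vandermonde determinant $\Delta$, and $|f|^{d-1}|\Delta|=|\operatorname{disc}F|^{1/2}\ge1$. By Hadamard's inequality,
$$\operatorname{covol}\Gamma\le\frac{|f|^{k-d}\,\|v_1\wedge\dots\wedge v_d\|}{|\Delta|}\le|f|^{k-1}\prod_i\|v_i\|\le k^{d/2}M^k.$$

Apply (15) to $\xi=(\alpha^j/2\pi)_{j<k}$. This gives $t\le M^kB^{d/2}\le L$. Replacing $\alpha$ by $y$ moves each coordinate of $t\xi$ by at most $tk|y-\alpha|\le kB^{-d/2}\le\delta$. $\square$

### D.2 Proof of Theorem 3

Write $M=M(x)=M(y)>1$. For (b), apply Lemma 11(ii) with $\alpha=y$ and $B=M^{2\varepsilon k/d}$. This $B$ exceeds $k^2$ for large $k$.

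For (a), let $m=\lfloor\varepsilon k/4\rfloor$ and fix $B>\max\{3,\,2^dM,\,M^{4/\varepsilon}\}$. For large $k$ the frequencies are admissible, and
$$X<M^{(1-\varepsilon/2)k}\le B^m.$$
It suffices to exclude the second alternative of Proposition 2. Suppose that $F$, of degree $D$, satisfies it.

If $F(y)=0$, then $M(F)=M$. Hence $w(F)\ge M^{(1-\varepsilon/2)k}>X$, contrary to (2).

If $F(y)\ne0$, the resultant of $F$ and the minimal polynomial of $y$ is a nonzero integer. At each other conjugate $y'$ of $y$, (F1) gives $|F(y')|\le2^DM(F)\max\{1,|y'|\}^D$. Therefore
$$1\le|F(y)|\,\big(2^DM(F)\big)^{d-1}M^D.$$
Once $k-2m\ge d$, this yields
$$|F(y)|\ge M(F)^{-d}(2^dM)^{-D}>1/w(F),$$
again contrary to (2). $\square$

### D.3 Proof of Theorem 4

Part (b) follows from Lemma 11, since $\sqrt B/k\ge B^{1/4}$.

For (a), apply Proposition 2 with $B^{3/2}$ in place of $B$. For $k\ge20$,
$$X=2^{15}B^3\sqrt k\,L<B^4L\le\min\{B^m,\mathcal H_y(k-3m,B)\},\tag{16}$$
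so its hypothesis holds. The first alternative gives amplitude $C_0B^6k(h+\log^2k)$, which is at most $B^7h$ for large $k$.

Suppose the second alternative holds for some $F$ of degree $d<m$ and measure $M$. Let $\alpha$ be a root of $F$ nearest to $y$. Every other root $\alpha'$ satisfies $|y-\alpha'|\ge|\alpha-\alpha'|/2$. Hence
$$|y-\alpha|\le2^{d}|F(y)|/|F'(\alpha)|.$$
For $d\ge2$, (F3) gives
$$1\le|\operatorname{disc}F|=|F'(\alpha)|^2\,\big|\operatorname{disc}\big(F/(z-\alpha)\big)\big|\le|F'(\alpha)|^2d^dM^{2d}.$$
For $d=1$ we have $|F'(\alpha)|\ge1$ directly. In both cases, (2) and $2\sqrt d\le\sqrt B$ imply
$$|y-\alpha|\le(2\sqrt d)^dM^{d-(k-2m)}B^{-3d/2}\le M^{-(k-3m)}B^{-d}.\tag{17}$$

The root $\alpha$ is real. Otherwise $d\ge2$, and (F3) and (17) would give
$$d^{-d}M^{-d}\le|\alpha-\bar\alpha|\le2M^{-(k-3m)}B^{-d}.$$
This is impossible, because $k-3m\ge d$ and $B\ge k^4$. Moreover $|y-\alpha|\le1/B<1/(4k)$, so $\alpha\in(0,1)$.

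By (17), $\alpha$ is eligible in the definition of $\mathcal H_y(k-3m,B)$. Therefore
$$\mathcal H_y(k-3m,B)\le M^{k-3m}B^d\le w(F)\le X,$$
which contradicts (16). $\square$

### D.4 Proof of Theorem 5

Assume (a). Take $B=k^4$, $m=\lfloor k/8\rfloor$ and $h=\log3$. Then $\mathcal H_y(k-3m,B)\ge M_0^{k/2}$ for every $y$. Theorem 4(a) gives statement (b) with $c=\frac14\log M_0$ and $C=29$.

Assume (b), and let $\alpha\notin\{0,\pm1\}$ be real algebraic. One of the numbers $\pm\alpha^{\pm1}$ lies in $(0,1)$. Call it $y$; it has the same measure as $\alpha$. If $y<\frac12$, then $M(y)\ge1/y>2$.

Otherwise $b=y^{-k}$ lies in $[2,2^k]$ for large $k$. Apply Theorem 4(b) with $B=k^{4C+4}$ and $h=\log3$. Its amplitude lower bound exceeds $k^C$ for large $k$. Statement (b) therefore forces
$$\lfloor e^{ck}\rfloor<\mathcal H_y(k,B)\le M(y)^kk^{(4C+4)\deg y}.$$
Take $k$-th roots and let $k\to\infty$ to get $M(y)\ge e^c$. So (a) holds with $M_0=\min\{2,e^c\}$. $\square$
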